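# A SHORT CONVERGENCE PROOF, UNDER CORRECTED HYPOTHESES, FOR A TOTALLY RELAXED SELF-ADAPTIVE ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oyewole and Reich stated a strong convergence theorem for a totally relaxed inertial Tseng method in $p$-uniformly convex and uniformly smooth Banach spaces. We show that the statement is false as printed, even on the real line. Its proof relies on three estimates that do not follow from the hypotheses. Assuming these estimates, or weaker ones, we give a short proof of convergence for every $p\ge2$. It needs no preliminary boundedness argument and no lemma on real sequences. Counterexamples show that none of the three assumptions can be omitted. For $p=2$, we also give sufficient conditions that do not involve the iterates.

**Keywords.** Bregman distance; Halpern iteration; Pseudomonotone operator; Totally relaxed; Variational inequality.

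## 1. INTRODUCTION

Let $E$ be a real Banach space, let $C\subset E$ be nonempty, closed and convex, and let $F:E\to E^*$. The variational inequality problem asks for a point $u\in C$ with
$$\langle Fu,c-u\rangle\ge0,\quad\forall\,c\in C.\tag{1.1}$$
We write $VIP(C,F)$ for its solution set. Given also a mapping $T$ with fixed point set $\operatorname{Fix}(T)$, we seek a point of $\Gamma:=VIP(C,F)\cap\operatorname{Fix}(T)$.

Korpelevich's method [1] for (1.1) projects onto $C$ twice per step. Tseng's method [2], studied in Banach spaces by Shehu [3], projects once. When $C$ is described by convex inequalities, one can project onto their linearizations instead; see Fukushima [4], He and Wu [5], and He et al. [6]. Oyewole and Reich [7] combined these devices with inertia, the step size rule of [8] and Halpern's anchoring [9]. Their main result [7, Theorem 3.1] asserts that, in a $p$-uniformly convex and uniformly smooth space, the iterates converge strongly to the Bregman projection $u$ of the anchor $w$ onto $\Gamma$.

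That assertion cannot be proved at its printed strength, because it fails for three independent reasons.

- The relaxed projection may leave $C$, so (1.1) cannot be tested at the projected point.
- For $p>2$, the step size rule does not control Tseng's correction.
- Outside Hilbert spaces, an inertial bound $\theta\ge1$ can allow the inertial step to undo the anchoring.

Section 4 gives a counterexample for each. We prove the theorem for the unchanged algorithm under three corresponding conditions, (B1)–(B3). They ask no more than the estimates on which the argument of [7] relies, so every case in which that argument is valid is retained. The conditions concern the iterates in general, and Corollary 3.1 replaces them by conditions on the data when $p=2$.

The closest general result that we know is due to Aoyama, Kimura and Kohsaka [10, Theorem 4.1], for $p=2$ and without inertia. They prove boundedness, linearize the anchoring step, and separate cases using the lemmas of Maingé [11] and Xu [12]. The proof in [7] follows the same plan with the lemma of Saejung and Yotkaew [13]. It identifies weak limits through Minty's lemma and a perturbation argument of the kind used by Vuong [14].

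Our proof uses none of these steps. We keep the exact identity for the anchoring step. It shows that a step which fails to contract towards $u$ lands strictly nearer to $w$ than any point of $\Gamma$. If there were infinitely many such steps, their residuals would vanish and they would cluster in $\Gamma$, which is impossible. The idea of examining only unfavorable indices comes from [11, 13]. Our descent estimate is a Bregman form of Tseng's, and the segment argument in Lemma 3.1 adapts Minty's device [15]. In Corollary 3.1, the quadratic bound on infeasibility follows the idea of [5, 6], and the correction towards a Slater point is classical. For that correction, and for the failure of cuts made at infeasible points, see [16, Lemma 3.2 and Example 4.6].

## 2. PRELIMINARIES

Throughout, $2\le p<\infty$, $\frac1p+\frac1q=1$, and $E$ is $p$-uniformly convex and uniformly smooth, hence reflexive. The duality mapping $J$, which is the gradient of $\frac1p\|\cdot\|^p$, is a bijection of $E$ onto $E^*$. It satisfies $\|Jx\|=\|x\|^{p-1}$ and is uniformly continuous on bounded sets; see [17]. The Bregman distance is
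$$\Delta(x,y):=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|Jy\|^q.$$
It is convex and weakly lower semicontinuous in $x$, and convex as a function of $Jy$. Expanding the definition gives the three-point identity [18]
$$\Delta(a,x)=\Delta(a,y)+\Delta(y,x)+\langle Jx-Jy,y-a\rangle.\tag{2.1}$$

By Xu's inequalities [19], there are constants $\tau,c_q>0$ such that
$$\tau\|x-y\|^p\le\Delta(x,y)\le\frac{c_q}{q}\|Jx-Jy\|^q,\quad\forall\,x,y\in E.\tag{2.2}$$
The upper bound is the inequality $\|\xi+\zeta\|^q\le\|\xi\|^q+q\langle\zeta,J^{-1}\xi\rangle+c_q\|\zeta\|^q$ of the $q$-uniformly smooth space $E^*$, with $\xi=Jx$ and $\zeta=Jy-Jx$. Adding the lower bounds for $\Delta(x,y)$ and $\Delta(y,x)$ gives
$$2\tau\|x-y\|^p\le\langle Jx-Jy,x-y\rangle.\tag{2.3}$$
In particular, $J^{-1}$ is uniformly continuous.

For a nonempty closed convex set $K$, the Bregman projection $y=\Pi_Kx$ is the minimizer of $\Delta(\cdot,x)$ on $K$. Its optimality condition is
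$$\langle Jx-Jy,y-c\rangle\ge0,\quad\forall\,c\in K.\tag{2.4}$$

The operator $F$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. The mapping $T$ is *Bregman firmly nonexpansive* if
$$\langle(Jx-JTx)-(Jy-JTy),Tx-Ty\rangle\ge0\tag{2.5}$$
for all $x,y$. This is the six-term Bregman inequality of [7, Section 2], expanded.

## 3. MAIN RESULTS

We begin with the hypotheses and the method of [7].

**Assumption 3.1.**

- (A1) $C=\{x\in E:h_i(x)\le0,\ i=1,\dots,m\}$, where each $h_i:E\to\mathbb R$ is convex and Gâteaux differentiable, and $h_i'$ is bounded on bounded sets.
- (A2) $F:E\to E^*$ is pseudomonotone and $L$-Lipschitz, and $Fv_n\rightharpoonup Fv$ whenever $v_n\in E$ and $v_n\rightharpoonup v\in C$.
- (A3) $T:E\to E$ is Bregman firmly nonexpansive, and $\Gamma\ne\emptyset$.
- (A4) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $0<\varepsilon_n=o(\alpha_n)$.

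**Algorithm 3.1.**

**Initialization:** Take $w,x_0,x_1\in E$ and $\theta,\lambda_1,\mu>0$ with $c_q\mu^q<q\tau$.

**Step 1:** For $n\ge1$, choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$.

**Step 2:** Compute
$$\begin{cases}
w_n=J^{-1}\big((1-\theta_n)Jx_n+\theta_nJx_{n-1}\big),\\
C_n=\{x\in E:h_i(w_n)+\langle h_i'(w_n),x-w_n\rangle\le0,\ i=1,\dots,m\},\\
y_n=\Pi_{C_n}J^{-1}(Jw_n-\lambda_nFw_n),\\
z_n=J^{-1}\big(Jy_n-\lambda_n(Fy_n-Fw_n)\big),\\
x_{n+1}=J^{-1}\big(\alpha_nJw+(1-\alpha_n)JTz_n\big),\\
\lambda_{n+1}=\min\big\{\lambda_n,\ \mu\|y_n-w_n\|/\|Fy_n-Fw_n\|\big\},
\end{cases}$$
where $\lambda_{n+1}=\lambda_n$ if $Fy_n=Fw_n$.

**Remark 3.1.** We have made explicit what [7] leaves implicit. The proofs there take $h_i$ convex with a Lipschitz derivative. Since the iterates may leave $C$, they use weak continuity in the sense of (A2) and evaluate $T$ outside $C$. Any domain of $T$ containing $C$ and the points $z_n$ would suffice below. The bound on $\mu$ in [7] has an extra factor $\lambda_{n+1}/\lambda_n\le1$, so it implies ours. We omit the stopping test.

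Assumption 3.1 is in force throughout this section. Convexity of the $h_i$ gives $C\subset C_n$. The sequence $\{\lambda_n\}$ is nonincreasing and, by induction, bounded below by $\min\{\lambda_1,\mu/L\}>0$. Hence
$$\|Jz_n-Jy_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|y_n-w_n\|\quad\text{and}\quad\frac{\lambda_n}{\lambda_{n+1}}\to1.\tag{3.1}$$

**Lemma 3.1.** *Let $v_n\rightharpoonup v\in C$.*

(i) *If $\limsup_n\langle Fv_n,v_n-c\rangle\le0$ for every $c\in C$, then $v\in VIP(C,F)$.*

(ii) *If $Tv_n-v_n\to0$, then $Tv=v$.*

*Proof.* (i) Suppose that $\langle Fv,v-c\rangle>0$ for some $c\in C$. By continuity, there is $t\in(0,1)$ such that $c':=c+t(v-c)$ satisfies $\langle Fc',v-c\rangle>0$. Then $\langle Fc',v_n-c'\rangle\to(1-t)\langle Fc',v-c\rangle>0$. For large $n$, pseudomonotonicity gives $\langle Fv_n,v_n-c'\rangle\ge0$, that is,
$$\langle Fv_n,v_n-c\rangle\ge t\langle Fv_n,v-c\rangle.$$
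The right side tends to $t\langle Fv,v-c\rangle>0$, a contradiction.

(ii) We have $Jv_n-JTv_n\to0$ and $Tv_n\rightharpoonup v$. Passing to the limit in (2.5) with $x=v_n$ and $y=v$ gives $\langle Jv-JTv,v-Tv\rangle\le0$. Now apply (2.3). □

Taking $v_n\in\Gamma$ in the lemma shows that $\Gamma$ is weakly sequentially closed. The coercive function $\Delta(\cdot,w)$ therefore attains its minimum on $\Gamma$. We fix a minimizer $u$, which is the point $\Pi_\Gamma w$ of [7].

**Assumption 3.2.**

- (B1) $\langle Fu,y_n-u\rangle\ge0$ for all large $n$.
- (B2) Either $p=2$, or there is $\sigma<1$ such that $\Delta(y_n,z_n)\le\sigma\Delta(y_n,w_n)$ for all large $n$.
- (B3) Either $\theta<1$, or $\|Jw_n-Jx_n\|=o(\alpha_n)$.

**Remark 3.2.** Each condition corresponds to an unjustified step in [7].

- (B1) is asserted after [7, (3.9)], as though $y_n\in C$.
- In [7, (3.10)], the lower bound in (2.2) is used with exponent $q$ in place of $p$. By (2.2) and (3.1), that estimate would imply the inequality in (B2).
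- The proof of [7, Theorem 3.1] discards the term $\frac{\theta_n}{\alpha_n}(\Delta(u,x_{n-1})-\Delta(u,x_n))$. To justify this, the estimate in [7, Proposition 3.1] needs the second alternative of (B3).

**Lemma 3.2.** *For all $n$ and all $c\in C$,*
$$\lambda_n\langle Fy_n,y_n-c\rangle\le\langle Jw_n-Jz_n,y_n-c\rangle,\tag{3.2}$$
$$\Delta(u,z_n)\le\Delta(u,w_n)-\Delta(y_n,w_n)+\Delta(y_n,z_n)-\lambda_n\langle Fy_n,y_n-u\rangle.\tag{3.3}$$
*If (B1) and (B2) hold, then there is $\kappa>0$ such that, for all large $n$,*
$$\Delta(u,z_n)\le\Delta(u,w_n)-\kappa\Delta(y_n,w_n).\tag{3.4}$$

*Proof.* Since $Jw_n-Jz_n-\lambda_nFy_n=Jw_n-\lambda_nFw_n-Jy_n$ and $C\subset C_n$, inequality (3.2) follows from (2.4). Write (2.1) with $a=u$ and $y=y_n$, first for $x=w_n$ and then for $x=z_n$. Subtracting and using (3.2) with $c=u$ gives (3.3).

By (B1) and pseudomonotonicity, $\langle Fy_n,y_n-u\rangle\ge0$ for large $n$. Thus the inequality in (B2) yields (3.4) with $\kappa=1-\sigma$. That inequality also holds when $p=2$, because (2.2) and (3.1) give
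$$\Delta(y_n,z_n)\le\frac{c_2\mu^2}{2\tau}\,\frac{\lambda_n^2}{\lambda_{n+1}^2}\,\Delta(y_n,w_n),$$
and the coefficient tends to $c_2\mu^2/(2\tau)<1$. □

The next lemma is the core of the proof. It does not use the formula for $w_n$.

**Lemma 3.3.** *Suppose that (3.4) holds for some $\kappa>0$ and all large $n$, and let $\eta>0$. Then, for all large $n$,*
$$\Delta(u,x_{n+1})\le(1-\alpha_n)\Delta(u,w_n)+\alpha_n\eta.\tag{3.5}$$

*Proof.* Since $Tu=u$, (2.5) gives $\langle Jz_n-JTz_n,Tz_n-u\rangle\ge0$. By (2.1),
$$\Delta(u,Tz_n)\le\Delta(u,z_n)-\Delta(Tz_n,z_n).\tag{3.6}$$
Next, write (2.1) with $a=u$ and $y=x_{n+1}$, for $x=w$ and for $x=Tz_n$, and average with weights $\alpha_n$ and $1-\alpha_n$. The pairings cancel by the definition of $x_{n+1}$. Using (3.6) and (3.4), we obtain, for large $n$,
$$\Delta(u,x_{n+1})\le(1-\alpha_n)\big(\Delta(u,w_n)-r_n\big)+\alpha_n\big(\Delta(u,w)-\Delta(x_{n+1},w)\big),$$
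where $r_n:=\kappa\Delta(y_n,w_n)+\Delta(Tz_n,z_n)+\Delta(x_{n+1},Tz_n)\ge0$.

Suppose that (3.5) fails for infinitely many such $n$, and take all limits along these indices. They satisfy
$$(1-\alpha_n)r_n+\alpha_n\Delta(x_{n+1},w)<\alpha_n\big(\Delta(u,w)-\eta\big).$$
Hence $r_n\to0$ and $\Delta(x_{n+1},w)<\Delta(u,w)-\eta$. In particular, these points $x_{n+1}$ are bounded. Passing to a subsequence, we have $x_{n+1}\rightharpoonup v$ with $\Delta(v,w)\le\Delta(u,w)-\eta$. Thus $v\notin\Gamma$.

On the other hand, $r_n\to0$, (2.2), (2.3) and (3.1) show that consecutive differences in the list
$$w_n,\quad y_n,\quad z_n,\quad Tz_n,\quad x_{n+1}$$
tend to zero. So all five sequences converge weakly to $v$. Since $y_n\in C_n$,
$$h_i(v)\le\liminf h_i(w_n)\le\lim\langle h_i'(w_n),w_n-y_n\rangle=0,$$
and hence $v\in C$. Since $Jw_n-Jz_n\to0$ and $\inf_n\lambda_n>0$, (3.2) gives $\limsup\langle Fy_n,y_n-c\rangle\le0$ for each $c\in C$. Lemma 3.1(i) for $\{y_n\}$ and Lemma 3.1(ii) for $\{z_n\}$ now give $v\in\Gamma$, a contradiction. □

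**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $u=\Pi_\Gamma w$.*

*Proof.* Put $a_n:=\Delta(u,x_n)$ and fix $\eta>0$. By Lemmas 3.2 and 3.3, (3.5) holds for large $n$. Recall that $\sum_n\alpha_n=\infty$ implies $\prod_{n\ge N}(1-\gamma\alpha_n)=0$ for every $N$ and every $\gamma\in(0,1]$.

Suppose first that $\theta<1$, and set
$$M_n:=\max\{\eta,\ a_n,\ (1-\theta)a_n+\theta a_{n-1}\}.$$
By convexity, $\Delta(u,w_n)\le(1-\theta_n)a_n+\theta_na_{n-1}\le M_n$. So (3.5) gives $a_{n+1}-\eta\le(1-\alpha_n)(M_n-\eta)$. Since also $a_n\le M_n$,
$$M_{n+1}-\eta\le\big(1-(1-\theta)\alpha_n\big)(M_n-\eta)$$
for large $n$. Hence $\limsup_n a_n\le\eta$.

Suppose instead that $\delta_n:=\|Jw_n-Jx_n\|=o(\alpha_n)$. By (2.1) and (2.2),
$$\Delta(u,w_n)\le a_n+\delta_n\|w_n-u\|\le a_n+\delta_n\big(1+\Delta(u,w_n)/\tau\big).$$
Thus $(1-\alpha_n/2)\Delta(u,w_n)\le a_n+\alpha_n\eta$ for large $n$. As $1-\alpha_n\le(1-\alpha_n/2)^2$, (3.5) gives
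$$a_{n+1}-4\eta\le(1-\alpha_n/2)(a_n-4\eta).$$
Hence $\limsup_n a_n\le4\eta$.

Since $\eta$ is arbitrary, $a_n\to0$, and $x_n\to u$ by (2.2). □

For $p=2$, we obtain convergence without any hypothesis on the iterates.

**Corollary 3.1.** *Let Assumption 3.1 hold with $p=2$, and suppose that $\theta<1$ or that $E$ is a Hilbert space.*

(i) *If the $h_i$ are affine, or $Fu=0$, or $\Pi_{C_n}$ is replaced by $\Pi_C$, then $x_n\to u$ for every $\lambda_1>0$.*

(ii) *Suppose that the $h_i'$ are Lipschitz on bounded sets and that some $s\in E$ satisfies $h_i(s)<0$ for all $i$. Then there is $\bar\lambda>0$ such that $x_n\to u$ whenever $\lambda_1\le\bar\lambda$. The number $\bar\lambda$ depends only on the problem, on $w,x_0,x_1$, and on $\sup_n\varepsilon_n/\alpha_n$.*

*Proof.* Conditions (B2) and (B3) hold, since $\|Jw_n-Jx_n\|\le\varepsilon_n$ in a Hilbert space.

(i) Here $y_n\in C$ or $Fu=0$, so (B1) holds. Replacing $\Pi_{C_n}$ by $\Pi_C$ preserves (3.2) and the inclusion $y_n\in C_n$, which are the only properties of the projection that we used.

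(ii) Conditions (B1) and (B2) entered the proof only through (3.4), so it suffices to establish (3.4).

Let $B$ be a bounded set, and suppose that $w_n\in B$ and $\lambda_n\le1$. By (2.3) and (2.4),
$$2\tau\|y_n-u\|\le\|Jw_n-\lambda_nFw_n-Ju\|.$$
So $w_n$, $y_n$ and $s$ lie in a ball $B'$ determined by $B$ and the problem. Let $\ell$ be a common Lipschitz constant of the $h_i'$ on $B'$, and put $\beta:=-\max_ih_i(s)$ and $d:=\|y_n-w_n\|$. Convexity and $y_n\in C_n$ give
$$h_i(y_n)\le h_i(w_n)+\langle h_i'(y_n),y_n-w_n\rangle\le\langle h_i'(y_n)-h_i'(w_n),y_n-w_n\rangle\le\ell d^2.$$
With $\rho:=\ell d^2/\beta$, the point $(y_n+\rho s)/(1+\rho)$ therefore belongs to $C\cap B'$. Its distance from $y_n$ is at most $\rho\operatorname{diam}B'$.

The function $y\mapsto\langle Fy,y-u\rangle$ is nonnegative on $C$ and Lipschitz on $B'$. Hence $\langle Fy_n,y_n-u\rangle\ge-Kd^2$, where $K\ge0$ is determined by $B$ and the problem. Also, $\Delta(y_n,z_n)\le c_2\lambda_n^2L^2d^2/2$. Choose $\bar\lambda\in(0,1]$ with
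$$\bar\lambda K+c_2\bar\lambda^2L^2/2\le\tau/2.$$
If $\lambda_1\le\bar\lambda$, then (3.3) gives (3.4) with $\kappa=1/2$ whenever $w_n\in B$. It remains to choose $B$ so that this inclusion persists.

If $\theta<1$, take a set $B=\{x:\Delta(u,x)\le R\}$ containing $w,x_0,x_1$. The set $J(B)$ is convex. So if $x_{n-1},x_n\in B$, then $w_n$, $z_n$, $Tz_n$ and $x_{n+1}$ successively belong to $B$, by (3.4) and (3.6).

In a Hilbert space, put $M:=\sup_n\varepsilon_n/\alpha_n$ and $R:=\max\{\|x_1-u\|,\|w-u\|+M\}$. Let $B$ be the closed ball of radius $R+M$ about $u$. If $\|x_n-u\|\le R$, then $\|w_n-u\|\le R+\alpha_nM$. Thus $w_n\in B$, and (3.4) and (3.6) give
$$\|x_{n+1}-u\|\le\alpha_n(R-M)+(1-\alpha_n)(R+\alpha_nM)\le R.$$
In both cases, induction completes the proof. □

The Hilbert space case uses only $\|w_n-x_n\|\le\varepsilon_n$. It therefore also covers the opposite sign of inertia in [7, Algorithm 3.2].

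## 4. EXAMPLES

Each example satisfies Assumption 3.1 and two of the conditions (B1)–(B3), yet $x_n\not\to u$. In all of them $T$ is the identity, $m=1$, $h_1'$ is Lipschitz, $w,x_0,x_1\in C$, and $\lambda_n=\lambda$ is constant. The stopping test of [7], which requires $x_{n+1}=w_n=y_n$, is never met. Each is thus a counterexample to [7, Theorem 3.1] as printed.

**Example 4.1** (Condition (B1) cannot be omitted). Let $p=2$ and $\theta_n=0$. We take $F$ constant, so that $w_n=x_n$ and $z_n=y_n$.

(a) Let $E=\mathbb R$, $h_1(x)=\max\{x,0\}^2$, $F\equiv-1$ and $w=x_0=x_1=-1$. Then $C=(-\infty,0]$, $\Gamma=\{0\}$, and
$$x_{n+1}=(1-\alpha_n)y_n-\alpha_n,\qquad y_n=\begin{cases}x_n+\lambda,&x_n\le0,\\x_n/2,&x_n>0.\end{cases}$$
If $x_n\to0$, then $y_n\to0$, which forces $x_n>0$ for large $n$. But then $x_{n+1}\le x_n-\alpha_n$, so $x_n\to-\infty$, a contradiction. The conclusion thus fails for every $\lambda>0$ and every admissible $\{\alpha_n\}$.

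(b) Let $E$ be the Euclidean plane, $h_1(x)=\|x\|^2-1$, $e=(1,0)$ and $F\equiv-e$, so that $\Gamma=\{e\}$. Take $w=0$, $x_0=x_1=(0,1)$ and $\lambda>2$. Then $C_n=\{x:2\langle x_n,x\rangle\le1+\|x_n\|^2\}$ and, for some $t_n\ge0$,
$$y_n=(1-t_n)x_n+\lambda e,\qquad x_{n+1}=(1-\alpha_n)y_n.$$
If $t_n=1$, then $\lambda e$ lies on the boundary of $C_n$. This means that $x_n$ lies on the circle $S=\{x:2\lambda\langle x,e\rangle=1+\|x\|^2\}$.

Let $s_n$ be the second coordinate of $x_n$. Suppose that $x_n\notin S$ and $s_n\ne0$, as is true for $n=1$. Then $y_n$ has a nonzero second coordinate. A line meets $S$ at most twice, so we can choose $\alpha_n\in(\frac1{n+2},\frac1{n+1})$ with $x_{n+1}\notin S$, and then $s_{n+1}\ne0$.

If the resulting sequence converged to $e$, we would have $y_n\to e$ and $t_n\to\lambda$. Then $|s_{n+1}/s_n|\to\lambda-1>1$, contradicting $s_n\to0$.

Parts (a) and (b) also show that neither the Slater point nor the bound on $\lambda_1$ can be removed from Corollary 3.1(ii).

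**Example 4.2** (Condition (B2) cannot be omitted). Let $p>2$, and let $E\ne\{0\}$ be any space as in Section 2. Fix a unit vector $e$, and put $Fx=\langle Je,x\rangle Je$ and $h_1\equiv-1$. Then $F$ is monotone, Lipschitz and weakly continuous, and $C_n=C=E$. Take $w=0$, so that $u=0$, and let $x_0=x_1=e$, $\theta_n=0$ and $\lambda_1=\mu$.

The iterates stay on the line $\mathbb Re$, which we identify with $\mathbb R$, and $\lambda_n=\mu$. With $j(t)=|t|^{p-2}t$, we have $j(y_n)=j(x_n)-\mu x_n$ and
$$j(z_n)=j(y_n)+\mu(x_n-y_n)=j(x_n)-\mu y_n,\qquad j(x_{n+1})=(1-\alpha_n)j(z_n).$$
If $x_n>0$, then $y_n<x_n$. The first expression for $j(z_n)$ is then positive when $y_n>0$, and the second is positive when $y_n\le0$. So $x_n>0$ for all $n$.

If $x_n\to0$, then $y_n\sim-(\mu x_n)^{1/(p-1)}$ because $p>2$. Consequently,
$$\frac{j(x_{n+1})}{j(x_n)}=(1-\alpha_n)\Big(1-\frac{\mu y_n}{x_n^{p-1}}\Big)\to\infty.$$
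The positive sequence $\{x_n\}$ would then be eventually increasing, a contradiction.

**Example 4.3** (Condition (B3) cannot be omitted). Let $p=2$, $\theta\ge1$ and $E=(\mathbb R^2,\|\cdot\|_{4/3})$, which is 2-uniformly convex and uniformly smooth. Take $F=0$ and $h_1\equiv-1$, so that $\Gamma=E$, $u=w$ and $z_n=y_n=w_n$. Put
$$P(s):=J^{-1}(1,s)=(1+s^4)^{-1/2}(1,s^3).$$
Choose $w=P(1)$, $x_0=x_1=P(-1)$ and, for $k\ge1$,
$$\theta_{2k-1}=0,\quad\theta_{2k}=1,\quad\alpha_{2k-1}=\frac1{k+1},\quad\alpha_{2k}=\frac1{(k+1)^2}.$$
Then $w_{2k-1}=w_{2k}=x_{2k-1}$, and induction gives $x_{2k-1}=P(-1/k)$ and $x_{2k}=P(0)$. Since $\|x_{2k}-x_{2k-1}\|=O(k^{-3})$, Step 1 is satisfied with $\varepsilon_n=An^{-3}=o(\alpha_n)$ for a large constant $A$. However, $x_n\to P(0)\ne u$.

## 5. CONCLUSION

The convergence theorem of [7] is false as printed, and it becomes true when (B1)–(B3) are added. Its proof then reduces to the three-point identity, one weak compactness argument and a vanishing product. For $p=2$, Corollary 3.1 gives sufficient conditions on the data. For $p>2$, our result remains conditional on (B2), and Example 4.2 shows that an additional condition is needed in every nonzero space.
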